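# The Price of Fixed Style Providers in Distributional Exploration for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional exploration trains each sample on its hardest style. The guarantees for MODE (Dai et al., 2023) concern one fixed set of styles, whereas its algorithm searches the convex hull of $M$ styles redrawn at every step. We quantify the gap between the two.

Let the training styles form a finite set in the unit ball of $\mathbb R^d$, and call a style *explored* if the random hull contains it with probability at least $1/2$. We ask how many fixed providers, chosen optimally among mixtures of training styles, are needed for their hull to come within $\epsilon$ of every explored style. Put $\kappa=\min\{d,M,\epsilon^{-2}\}$. We show that $O(M\kappa\log M)$ providers always suffice. For large $\kappa$ and $d\ge40\ln M$, we construct distributions that require $M\kappa^{1-o(1)}$, by writing the sum-check protocol as a set of vectors. For $\epsilon=0$ and large $M$, the worst case is $\Theta(dM\log M)$ when $4\le d\le M/\log M$, and lies between $\Omega(M^2)$ and $O(M^2\log M)$ in all higher dimensions.

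## 1 Introduction

Domain generalization (DG) asks for models that remain accurate when the style of the data changes. Moderately distributional exploration (MODE; Dai et al., 2023) keeps the content of a sample and maximizes the loss over mixtures of its own style with the styles of a few other images, called *providers*.

The analysis of MODE and its implementation differ in one respect. Its two theorems fix a search space $\mathcal S_\Omega$ in advance, while its algorithm draws new providers for every sample. The authors observe that this matters: fixing the providers lowers PACS accuracy from 85.7 to 84.4 in one variant, and from 86.9 to 85.3 in the other (their Appendix C.4). They also raise the question of optimal providers for a given sample.

We study the corresponding question for a pool shared by all samples, which is the situation their theorems cover. *How large must the best fixed pool be to certify the styles that $M$ fresh ones explore?*

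In the worst case, fixing the providers multiplies their number by
$$\kappa=\min\{d,\;M,\;\epsilon^{-2}\},$$
up to a factor $\kappa^{o(1)}\log M$, provided $\kappa$ is large and $d\ge40\ln M$. Here $\epsilon$ is the permitted error for 1-Lipschitz losses. The lower bound holds even if the pool is designed with full knowledge of the distribution and may contain arbitrary mixtures of training styles. The upper bound is attained by a random pool. It implies that the cost is at most $O(M\log M)$-fold in every dimension, even with no error allowed.

We also turn the lower bound into a learning problem. There, fresh exploration has target risk $\epsilon/\sqrt M$, while every pool below the bound leads to risk $\epsilon$ on some explored style.

## 2 Related Work

### 2.1 Domain Generalization

Style augmentation commonly mixes Fourier amplitudes (Xu et al., 2021) or feature statistics (Huang & Belongie, 2017). MODE chooses the mixture adversarially, in the spirit of distributionally robust optimization (Sinha et al., 2018). Eisenhardt et al. (2026) argue empirically for much larger style pools than are customary. Our results give worst-case bounds on the pool size.

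### 2.2 Random Convex Hulls and Nets

Hayakawa et al. (2023) relate the probability that a random hull contains a point to the Tukey depth of that point. In particular, every half-space containing an explored style has mass at least $1/(2M)$. The net theorem (Haussler & Welzl, 1987), applied as in Naszódi (2019), then gives a pool of size $O(dM\log M)$. Nets with margin (Bourneuf et al., 2025) give $O(M\epsilon^{-2}\log M)$. These two cases of our upper bound are therefore essentially known. The dimension-free bound $O(M^2\log M)$ is new, to our knowledge.

Hitting *all* half-spaces of mass $\tau$ with data points can require $\Omega(d\tau^{-1}\log\tau^{-1})$ points for $d\ge4$ (Pach & Tardos, 2013; Kupavskii et al., 2016). With margin $\epsilon$ and unrestricted points, the optimal size is $\Theta(\tau^{-1}\epsilon^{-2})$ (Alon et al., 2026). These lower bounds do not imply ours, because a pool only has to hit the half-spaces that contain an explored style (Appendix B). We know of no earlier lower bound for this smaller family.

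Our exact lower bound uses the Pach–Tardos example and their stretching of coordinates, in blocks as in Kupavskii et al. Our approximate lower bound borrows the low-degree extension (Babai et al., 1991) and the sum-check step (Lund et al., 1992). Codes have been expressed through polytopes in linear programming decoding (Feldman et al., 2005), and locally decodable codes have supplied examples in Banach space geometry (Briët et al., 2012).

## 3 Learning Setups

Following Dai et al., an input is $\mathbf G(S,C)$, where the style $S$ is independent of the content and label $(C,Y)$. The law $\mu$ of $S$ is finitely supported in the Euclidean unit ball $B\subset\mathbb R^d$. We write $\ell(\mathbf w;s,C,Y)\ge0$ for the loss of model $\mathbf w$. Lipschitz conditions and convexity refer to the variable $s$.

**Fresh Exploration.** Let $M\ge2$, and let $S_1,\dots,S_M$ be independent draws from $\mu$, independent of $(C,Y)$. The first is the sample's own style. Put $P_M=\operatorname{conv}\{S_1,\dots,S_M\}$. This is the search space of MODE with random providers and mixing strength $\gamma=1$.

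**Model and Risks.** For a nonempty compact set $A$, define
$$R_{\rm src}(\mathbf w)=\mathbb E\,\ell(\mathbf w;S_1,C,Y),\qquad R_A(\mathbf w)=\mathbb E\max_{s\in A}\ell(\mathbf w;s,C,Y),$$
$$R_{\rm fresh}(\mathbf w)=\mathbb E\max_{s\in P_M}\ell(\mathbf w;s,C,Y).$$
The theorems of Dai et al. concern $(1-\beta)R_{\rm src}+\beta R_A$ with $A=\mathcal S_\Omega$. Their algorithm targets $(1-\beta)R_{\rm src}+\beta R_{\rm fresh}$.

**Definition 1 (Explored Styles and Pools).** The set of *explored styles* is
$$K_M(\mu)=\{x:\ \mathbb P(x\in P_M)\ge1/2\}.$$
A *pool* is a finite set $F\subset\operatorname{conv}(\operatorname{supp}\mu)$. It is an *$\epsilon$-cover* if $K_M(\mu)\subset\operatorname{conv}F+\epsilon B$.

The set $K_M=K_M(\mu)$ is compact, being a finite union of polytopes.

**Problem 1 (Fixed Providers).** For $\epsilon\in[0,1]$, determine the least number $N(M,d,\epsilon)$ such that every $\mu$ has an $\epsilon$-cover of at most that size.

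Throughout, $\kappa=\min\{d,M,\epsilon^{-2}\}$ with $0^{-2}=\infty$, and all implied constants are universal.

## 4 Learning Strategy

### 4.1 Motivation

For a given sample and model, a fresh hull only needs a fair chance of containing one hardest style. A fixed hull must contain all candidates at once. This suggests that fixed pools must be larger.

However, explored styles are heavily constrained, since each must be generated by most samples of just $M$ points. The upper bound exploits this constraint. A lower bound has to satisfy it while still producing many explored styles that are hard to cover together.

### 4.2 Explored Styles

The following proposition shows that Problem 1 is exactly a question about risks.

**Proposition 1.** *Let $A$ be nonempty and compact, and let $F$ be a nonempty pool.*

*(a) $R_A\le2R_{\rm fresh}$ holds for all nonnegative 1-Lipschitz losses if and only if $A\subset K_M$.*

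*(b) If $K_M\ne\emptyset$, then $R_{K_M}\le R_{\operatorname{conv}F}+\epsilon$ holds for all such losses if and only if $F$ is an $\epsilon$-cover.*

Thus $K_M$ is the largest fixed search space that fresh exploration controls within a factor of two. Every target domain with the same law of $(C,Y)$ and styles in $K_M$ has risk at most $2R_{\rm fresh}$, even if its style depends on the content.

### 4.3 Theoretical Insights

The main conclusions are the following.

- Theorem 1 gives a pool whose size is bounded independently of the dimension.
- Theorems 2 and 3 show that this size is nearly optimal.
- Theorem 4 shows that smaller pools can make training select a worse model.

**Theorem 1 (Upper Bound).** *For every $\mu$, $M\ge2$, $\epsilon\in[0,1]$ and $\delta\in(0,1)$, a pool of*
$$O\big(M(\kappa\log M+\log(1/\delta))\big)$$
*independent draws from $\mu$ is an $\epsilon$-cover with probability at least $1-\delta$. In particular, $N(M,d,0)=O(M^2\log M)$ for every $d$.*

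**Theorem 2 (Lower Bound for Approximate Covers).** *There is a universal $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and $d\ge40\ln M$, then*
$$N(M,d,\epsilon)\ \ge\ M\kappa^{\,1-6/\ln\ln\kappa}.$$

**Theorem 3 (Lower Bound for Exact Covers).** *For all sufficiently large $M$ and all $d\ge4$,*
$$N(M,d,0)=\Omega\big(M\min\{d\log M,\ M\}\big).$$
*Hence $N(M,d,0)=\Theta(dM\log M)$ for $4\le d\le M/\log M$.*

**Theorem 4 (Risk Separation).** *Assume the conditions of Theorem 2 and $\epsilon>0$. There are a distribution $\mu$ and a finite model class with convex 1-Lipschitz losses such that, for every $\beta\in(2/\sqrt M,1]$:*

*(i) The minimizer of $(1-\beta)R_{\rm src}+\beta R_{\rm fresh}$ has risk $\epsilon/\sqrt M$ on every target domain.*

*(ii) For every pool with $|F|<M\kappa^{1-6/\ln\ln\kappa}$, every minimizer of*
$$(1-\beta)R_{\rm src}(\mathbf w)+\beta\,\mathbb E\max_{s\in\operatorname{conv}(F\cup\{S_1\})}\ell(\mathbf w;s,C,Y)$$
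*has risk $\epsilon$ on a target domain concentrated on one style in $K_M$.*

**The Trade-off of $\epsilon$.** Suppose that $d\ge M\ge\epsilon^{-2}$ and $\log M=\epsilon^{-o(1)}$ as $\epsilon\to0$. Then Theorems 1 and 2 give $N=M\epsilon^{-2+o(1)}$. The growth stops at $\epsilon=M^{-1/2}$: for $d\ge M$ and every $\epsilon\le M^{-1/2}$, we have $N=M^{2+o(1)}$.

**The Trade-off of $d$.** For exact covers and $d\ge4$, the cost per fresh provider grows like $d\log M$ until $d$ reaches $M/\log M$. Beyond that point, further dimensions raise it by at most a factor $O(\log M)$.

## 5 Realization of the Lower Bound

We now describe the distribution behind Theorems 2 and 4. It has a few common styles, which a fresh sample usually contains in full, and many rare styles, called *keys*. Any one of many keys generates a given target when mixed with the common styles. A fixed pool must nevertheless store a constant fraction of all keys.

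**Parameters.** Let $q\ge8$ be a power of two and let $m\ge1$. Fix $H\subset\mathbb F_q$ with $|H|=q/2$, and put
$$k=(q/2)^m,\qquad Q=m\,q^{m+q/2},\qquad n=\lfloor M/8\rfloor,\qquad \Delta=\big(128(4q)^m\big)^{-1/2}.$$
Assume that
$$M\ge2Q\ln(4Q),\qquad d\ge q^{m+1}+2+\lceil16\ln M\rceil.\tag{1}$$

**Tags.** Choose unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^{\lceil16\ln M\rceil}$ with pairwise inner products at most $1/2$. Normalized random sign vectors achieve this with positive probability, since by Hoeffding's inequality each pair fails with probability at most $M^{-2}$. Put $y_b=(1,\xi_b)$ and $y_b^*=(-3/4,\xi_b)$. Then
$$\langle y_b^*,y_b\rangle=\tfrac14,\qquad \langle y_b^*,y_{b'}\rangle\le-\tfrac14\quad(b'\ne b).\tag{2}$$

**Claims.** Orthogonally to the tags, take orthonormal vectors $e_*$ and $e_{p,a}$ for $p\in\mathbb F_q^m$ and $a\in\mathbb F_q$. The vector
$$v(p,a)=e_{p,a}-e_*$$
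represents the claim that a polynomial takes the value $a$ at $p$. By (1), all these vectors fit in $\mathbb R^d$.

**Line Vectors.** Write $p^{j\to a}$ for $p$ with its $j$-th coordinate replaced by $a$. For $p\in\mathbb F_q^m$, $j\in[m]$ and a univariate polynomial $g$ over $\mathbb F_q$ of degree less than $q/2$, define
$$r(p,j,g)=\frac2q\sum_{a\in\mathbb F_q}v\big(p^{j\to a},g(a)\big)-v\big(p,g(p_j)\big).$$
Averaging a claim with a matching line vector spreads the claim along a line. There are $Q$ triples $(p,j,g)$. Each line vector has squared norm $1+(1-2/q)^2+4(q-1)/q^2=2$.

**Keys.** For $b\in[n]$ and $i\in H^m$, put $t_{b,i}=y_b+v(i,1)$. Each key has norm 2.

**The Distribution.** With probability $1/2$ draw the line vector of a uniform triple, and otherwise draw a uniform key. Let $\mu$ be the law of one half of the resulting vector. It is supported in $B$.

**Targets and Tests.** For $J\subset H^m$, let $\phi_J$ be the polynomial over $\mathbb F_q$, of degree less than $q/2$ in each variable, that equals 0 on $J$ and 1 on $H^m\setminus J$. Define
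$$x_{b,J}=2^{-m}y_b+q^{-m}\sum_{p\in\mathbb F_q^m}v\big(p,\phi_J(p)\big),\qquad u_{b,J}=y_b^*+e_*+\sum_{p\in\mathbb F_q^m}e_{p,\phi_J(p)}.$$

Lemma 2 shows that any key $t_{b,i}$ with $i\notin J$ generates $x_{b,J}$ in $m$ averaging steps. Lemma 3 shows that $u_{b,J}$ separates $x_{b,J}$ from all other keys and all line vectors. The resulting margin is $\Delta=(128\cdot8^mk)^{-1/2}$, which is $k^{-1/2-o(1)}$ as $q\to\infty$.

**Limitation.** Our results concern worst-case distributions, population risks and exact inner maximization. We make no claim that image styles behave like this example. The factor $\kappa^{o(1)}\log M$ between Theorems 1 and 2 remains open. So does the gap, of at most $O(\log M)$, for exact covers when $d>M/\log M$.

## 6 Conclusion

A guarantee for a fixed search space can describe what fresh providers explore, but only with a larger pool. For large $\kappa$ and $d\ge40\ln M$, the worst-case increase is $\min\{d,M,\epsilon^{-2}\}$, up to the factors stated above. Optimizing the pool cannot remove this cost, and random sampling nearly attains it.

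## A Proofs

### A.1 Nets

We use two published results.

**Fact 1** (Haussler & Welzl, 1987; Blumer et al., 1989). Let a set family have VC dimension at most $V\ge1$, and let $0<\tau\le1/2$. With probability at least $1-\delta$, a sample of $O(\tau^{-1}(V\log\tau^{-1}+\log\delta^{-1}))$ independent points meets every member of mass at least $\tau$.

**Fact 2** (Pach & Tardos, 2013, Theorem 2 of the arXiv version and its proof). There is $c_0>0$ such that, for every sufficiently small $\tau$, some finite $X\subset(0,\infty)^4$ has the following property. Any subset of $X$ that meets every set $\{z\in X:z\le\theta\}$ of size at least $\tau|X|$ has at least $c_0\tau^{-1}\ln\tau^{-1}$ elements. Here $\le$ is coordinatewise.

Replacing coordinates by their ranks, we may assume that the points of $X$ and the corners $\theta$ are integer vectors.

### A.2 Proof of Proposition 1

(a) Suppose $A\subset K_M$. Condition on $(C,Y)$ and fix a maximizer $x\in A$ of the loss. It lies in $P_M$ with probability at least $1/2$. Since the loss is nonnegative, $R_{\rm fresh}\ge R_A/2$.

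Conversely, let $x\in A\setminus K_M$. The hull $P_M$ takes finitely many values. Choose $\rho>0$ smaller than the distance from $x$ to each value that does not contain $x$. The loss $(\rho-\|s-x\|)_+$ has $R_A=\rho$ and $R_{\rm fresh}=\rho\,\mathbb P(x\in P_M)<\rho/2$.

(b) Sufficiency follows from the Lipschitz condition. For necessity, use the loss $\operatorname{dist}(s,\operatorname{conv}F)$. ∎

### A.3 Proof of Theorem 1

**Case $\kappa=\min\{d,M\}$.** Let $x\in K_M$ and let $U$ be an open half-space containing $x$. If $x=\sum_i\alpha_iS_i$ is a convex combination, then some $i$ has $\alpha_i>0$ and $S_i\in U$. Solving for $S_i$ shows that it lies in the affine hull of $x$ and the other $M-1$ points. By symmetry and a union bound,
$$\tfrac12\le M\;\mathbb P\big(S_1\in U\cap\operatorname{aff}\{x,S_2,\dots,S_M\}\big).$$
Fix values of $S_2,\dots,S_M$ for which the conditional probability is at least its average. This gives an affine subspace $L$ with
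$$\dim L<\min\{M,d+1\},\qquad \mu(U\cap L)\ge\frac1{2M}.$$

By Lemma 1, the family of all intersections of an open half-space with a subspace of such dimension has VC dimension $O(\kappa)$. Apply Fact 1 with $\tau=1/(2M)$. With probability at least $1-\delta$, a sample $F$ of the stated size meets every open half-space that meets $K_M$. By separation, $K_M\subset\operatorname{conv}F$.

**Case $\kappa=\epsilon^{-2}$.** Let $X\subset K_M$ be a maximal set with pairwise distances greater than $\epsilon$, so that $K_M\subset X+\epsilon B$. We may assume $X\ne\emptyset$. Since $\mathbb E|X\cap P_M|\ge|X|/2$, some value of $P_M$ contains at least half of $X$.

We use Maurey's argument (Pisier, 1981). Given a point of this hull, draw $j=\lceil4/\epsilon^2\rceil$ vertices independently according to its convex weights. Their average has mean squared error at most $1/j$, so some such average is within $\epsilon/2$ of the point. Distinct points of $X$ need distinct averages, and hence $|X|\le2M^j$.

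Now draw $\lceil\log_2(|X|/\delta)\rceil$ independent batches of size $M$. Each point of $X$ lies outside all their hulls with probability at most $\delta/|X|$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 2

Put $\eta=1/\ln\ln\kappa$. Let $q$ be the power of two in $[\sqrt{\ln\kappa},2\sqrt{\ln\kappa})$, and let $m$ be the largest integer with $(4q)^m\le\kappa^{1-\eta}$. For large $\kappa$ we have $q\ge8$ and
$$1\le m\le\frac{\ln\kappa}{\ln q}\le2\eta\ln\kappa.\tag{3}$$

The quantity $\kappa^\eta$ eventually exceeds every fixed power of $mq^{q/2}\ln\kappa$, because the logarithm of the latter is $O(\sqrt{\ln\kappa}\,\ln\ln\kappa)$. Therefore
$$2Q\ln(4Q)\le\kappa\le M,\qquad q^{m+1}+2\le\frac\kappa2\le\frac d2,\qquad 128(4q)^m<\kappa\le\epsilon^{-2}.$$
Also $\lceil16\ln M\rceil\le20\ln M\le d/2$. So (1) holds and $\Delta>\epsilon$.

Let $F$ be a pool with $|F|<nk/4$. Lemma 4 gives $b$ and $J$, with $|J|\le k/2$, such that $\langle u_{b,J},\cdot\rangle\le0$ on $\operatorname{conv}F$. By Lemma 2, $x_{b,J}/2\in K_M$. By Lemma 3,
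$$\operatorname{dist}\big(x_{b,J}/2,\ \operatorname{conv}F\big)\ge\frac{2^{-m}/8}{\sqrt{2q^m}}=\Delta>\epsilon.$$
Thus $N(M,d,\epsilon)\ge nk/4$.

Finally, the maximality of $m$ and (3) give
$$k=\frac{(4q)^m}{8^m}\ge\frac{\kappa^{1-(1+2\ln8)\eta}}{4q}.$$
Since $1+2\ln8<5.2$ and $n\ge M/16$, it follows that $nk/4\ge M\kappa^{1-6\eta}$ for large $\kappa$. ∎

### A.5 Proof of Theorem 3

**Construction.** Take $X\subset\mathbb Z^4$ from Fact 2 with $\tau=8/M$, and put
$$\nu=c_0\tau^{-1}\ln\tau^{-1}\le|X|,\qquad D=\Big\lfloor\min\Big\{\frac d4,\frac M{16\ln M}\Big\}\Big\rfloor,\qquad T=D|X|,\qquad \Lambda=2T^2.$$
Split $\mathbb R^{4D}$ into $D$ blocks of four coordinates. For $z\in\mathbb Z^4$, let $E_j(z)$ equal $(\Lambda^{z_1},\dots,\Lambda^{z_4})$ on block $j$ and zero elsewhere.

In $\mathbb R^{1+4D}$, define $T$ keys and $4D$ common vectors by
$$t_{j,z}=(1,E_j(z))\quad(j\in[D],\ z\in X),\qquad g_i=(0,e_i)\quad(i\in[4D]).$$
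Let $\pi(v)=v/\|v\|_1$. For nonzero nonnegative vectors, $\pi(x)\in\operatorname{conv}\pi(A)$ holds exactly when $x$ lies in the convex cone generated by $A$.

Let $\mu$ put mass $1/2$ uniformly on the vectors $\pi(t_{j,z})$ and mass $1/2$ uniformly on the vectors $\pi(g_i)$. These lie in the standard simplex, which is isometric to a subset of the unit ball of $\mathbb R^{4D}\subset\mathbb R^d$.

**Choosing the target.** Let $F$ be a pool with $|F|<D\nu/2$, so that $|F|\le T$. Write each $f\in F$ as a nonnegative combination of keys and common vectors. If any key occurs, label $f$ by a key with the largest coefficient.

The set $I$ of blocks having fewer than $\nu$ labels satisfies $|I|>D/2$. For each $j\in I$, Fact 2 gives $\theta_j\in\mathbb Z^4$ such that at least $\tau|X|$ points $z\in X$ satisfy $z\le\theta_j$, and none of the corresponding keys $t_{j,z}$ is a label. Put
$$x=\Big(1,\ \sum_{j\in I}E_j(\theta_j)\Big).$$

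**The target is explored.** If $j\in I$ and $z\le\theta_j$, then $x-t_{j,z}$ is a nonnegative combination of common vectors. These keys have total mass at least $\tau/4=2/M$, so the sample misses all of them with probability at most $e^{-2}$. It misses some common vector with probability at most $4De^{-M/(8D)}\le1/M$. Hence $\pi(x)\in K_M$.

**The target is not covered.** Suppose $x=\sum_{f\in F}c_ff$ with $c_f\ge0$. Some term contributes at least $1/T$ to the first coordinate. Within that term, the label $t_{j,z}$ has coefficient at least $1/T^2$. All vectors are nonnegative, so $t_{j,z}\le T^2x$.

This forces $j\in I$. It also forces $z\le\theta_j$, since $\Lambda>T^2$ and the exponents are integers. That contradicts the choice of $\theta_j$.

Therefore $N(M,d,0)\ge D\nu/2=\Omega(M\min\{d\log M,M\})$. The matching upper bound for $d\le M/\log M$ is Theorem 1. ∎

### A.6 Proof of Theorem 4

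Use $\mu$ and the parameters of Appendix A.4. Take one model with constant loss $\ell_0=\epsilon/\sqrt M$. For each $b$ and each $J$ with $|J|\le k/2$, take a model with loss
$$\ell_{b,J}(s)=2^{m+3}\epsilon\,\langle u_{b,J},s\rangle_+.$$
To realize these as prediction losses, let $\mathbf G(s,c)=(s,c)$ and $Y=C\in\{0,1\}$, and score the predictor $c+\ell(s)$ by absolute error.

Each $\ell_{b,J}$ is convex. By Lemma 3, its Lipschitz constant is at most $\epsilon/\Delta<1$, and $\ell_{b,J}(x_{b,J}/2)=\epsilon$.

(i) By Lemma 2, the model $\ell_{b,J}$ has $R_{\rm fresh}\ge\epsilon/2$. Its objective is therefore at least $\beta\epsilon/2>\ell_0$, and the constant model is the unique minimizer.

(ii) On $\operatorname{supp}\mu$, the loss $\ell_{b,J}$ equals $2^m\epsilon$ at the points $t_{b,i}/2$ with $i\notin J$, and vanishes elsewhere. These points have total mass at most $1/(2n)\le8/M$. By (3) and $\kappa\le M$, for large $\kappa$ we get
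$$R_{\rm src}\le2^{m+3}\epsilon/M<\ell_0.$$

Given $F$, choose $b$ and $J$ by Lemma 4, so that $\ell_{b,J}$ vanishes on $F$. By convexity, its maximum over $\operatorname{conv}(F\cup\{S_1\})$ is $\ell_{b,J}(S_1)$. Its objective thus equals $R_{\rm src}<\ell_0$.

Consequently every minimizer is some $\ell_{b',J'}$. Such a model has risk $\epsilon$ at the style $x_{b',J'}/2\in K_M$. ∎

### A.7 Necessary Lemmas

**Lemma 1.** *Let $h\ge1$. The sets $U\cap L$, where $U$ is an open half-space and $L$ is an affine subspace of dimension less than $h$, have VC dimension less than $10h$ in any ambient dimension.*

*Proof.* Suppose that a set $A$ of size $10h$ is shattered. Then $A$ lies in one affine subspace of dimension less than $h$.

The trace of any affine subspace on $A$ is determined by an affine basis of that trace, which has at most $h$ points. So there are at most $\sum_{j\le h}\binom{10h}{j}\le(10e)^h$ such traces. Half-spaces have VC dimension at most $h$ on $A$, so Sauer's lemma gives the same bound for their traces.

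The number of intersections is therefore at most $(100e^2)^h<2^{10h}$, a contradiction. ∎

The remaining lemmas use the notation of Section 5 and assume (1).

**Lemma 2 (Completeness).** *If $i\in H^m\setminus J$, then $x_{b,J}$ lies in the convex hull of $t_{b,i}$ and the line vectors. If $|J|\le k/2$, then $x_{b,J}/2\in K_M(\mu)$.*

*Proof.* For $0\le j\le m$, put $W_j=\mathbb F_q^j\times\{(i_{j+1},\dots,i_m)\}$, and let $\bar v_j$ be the average of $v(p,\phi_J(p))$ over $p\in W_j$.

For $j\ge1$ and $p\in W_{j-1}$, the polynomial $g_p(a)=\phi_J(p^{j\to a})$ has degree less than $q/2$. Let $\bar r_j$ be the average of $r(p,j,g_p)$ over $p\in W_{j-1}$. If $p$ and $a$ are uniform and independent, then $p^{j\to a}$ is uniform on $W_j$. Hence $\bar r_j=2\bar v_j-\bar v_{j-1}$.

The points $z_j=2^{-j}y_b+\bar v_j$ therefore satisfy
$$z_0=t_{b,i},\qquad z_j=\tfrac12\big(z_{j-1}+\bar r_j\big),\qquad z_m=x_{b,J},$$
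where the first identity uses $\phi_J(i)=1$. This proves the first assertion.

If $|J|\le k/2$, the keys $t_{b,i}$ with $i\notin J$ have total mass at least $1/(4n)\ge2/M$. The sample misses all of them with probability at most $e^{-2}$. By (1), it misses some line vector with probability at most $Qe^{-M/(2Q)}\le1/4$. These probabilities sum to less than $1/2$. ∎

**Lemma 3 (Soundness).** *The vector $u=u_{b,J}$ satisfies $\|u\|^2\le2q^m$ and $\langle u,x_{b,J}\rangle=2^{-m}/4$. Moreover, for all line vectors and keys,*
$$\langle u,r(p,j,g)\rangle\le0,\qquad \langle u,t_{b,i}\rangle=\tfrac14-\mathbf 1[i\in J],\qquad \langle u,t_{b',i}\rangle\le-\tfrac14\quad(b'\ne b).$$

*Proof.* We have $\|u\|^2=25/16+1+q^m\le2q^m$, and
$$\langle u,v(p,a)\rangle=-\mathbf 1[a\ne\phi_J(p)].$$
Together with (2), this gives the assertions about $x_{b,J}$ and the keys.

Consider a line vector $r(p,j,g)$. If $g$ is the restriction of $\phi_J$ to the line, the inner product is zero. Otherwise $g$ and that restriction are distinct polynomials of degree less than $q/2$, so they disagree at more than $q/2$ points. The inner product is then at most $-\frac2q\cdot\frac q2+1=0$. ∎

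**Lemma 4 (Small Pools).** *For every pool with $|F|<nk/4$, there are $b\in[n]$ and $J\subset H^m$ with $|J|\le k/2$ such that $\langle u_{b,J},f\rangle\le0$ for all $f\in F$.*

*Proof.* For each $f\in F$, write $2f$ as a convex combination of keys and line vectors. Let $\alpha_{b,i}(f)$ be the weight of $t_{b,i}$, and put $\alpha_b(f)=\sum_i\alpha_{b,i}(f)$.

Say that $f$ *belongs to* $b$ if $\alpha_b(f)>\sum_{b'\ne b}\alpha_{b'}(f)$. Each $f$ belongs to at most one tag. So for some $b$, the set $F_b$ of points belonging to $b$ has size less than $k/4$. Since $k/4$ is an integer, $|F_b|+1\le k/4$.

We use the standard rounding by basic solutions (cf. Beck & Fiala, 1981). Consider the polytope of all $z\in[0,1]^{H^m}$ with
$$\sum_iz_i=\frac k4,\qquad \sum_i\alpha_{b,i}(f)\,z_i=\frac{\alpha_b(f)}4\quad(f\in F_b).$$
It contains the constant vector $1/4$. Any vertex has at most $|F_b|+1\le k/4$ fractional coordinates, and at most $k/4$ coordinates equal to one. The support $J$ of a vertex therefore satisfies $|J|\le k/2$ and
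$$\sum_{i\in J}\alpha_{b,i}(f)\ge\frac{\alpha_b(f)}4\qquad(f\in F_b).$$

By Lemma 3, every $f\in F$ satisfies
$$\langle u_{b,J},2f\rangle\le\frac{\alpha_b(f)}4-\sum_{i\in J}\alpha_{b,i}(f)-\frac14\sum_{b'\ne b}\alpha_{b'}(f).$$
For $f\in F_b$, the second term is at least as large in magnitude as the first. For $f\notin F_b$, the third term is. In both cases the right side is nonpositive. ∎

## B Discussion

### B.1 Why lower bounds for nets do not suffice

A half-space can have large mass without containing any explored style. Suppose that $\mu$ is uniform on more than $2M$ affinely independent points. Every point of their hull needs some particular atom, and that atom is sampled with probability less than $1/2$. So $K_M$ is empty. In our constructions, the common styles are what place an explored style inside each of the required half-spaces.

Conversely, $K_M$ lies in the Tukey depth region of level $1/(2M)$. Theorem 3 therefore also shows that, for large $M$ and $4\le d\le M/\log M$, enclosing this region can require $\Omega(dM\log M)$ points from the hull of the data. This matches the bound given by the net theorem.

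### B.2 Why providers must be mixtures of training styles

If $K_M$ contains $h$ affinely independent points, then some value of $P_M$ contains at least $h/2$ of them, so $h\le2M$. Hence a large simplex with at most $2M$ vertices contains $K_M$. Those vertices may lie far outside the hull of the training styles, which MODE never leaves. Our lower bounds thus rely on the restriction in Definition 1. For the same reason, they cannot follow from a lower bound for unrestricted nets, such as that of Alon et al. (2026).

### B.3 Why targets are restricted to explored styles

Fresh exploration also controls the average risk on some diffuse targets outside $K_M$, such as $\mu$ itself. No bound in terms of $M$ and $\epsilon$ alone can cover those. If $\mu$ is uniform on a large orthonormal set, then at most $2|F|$ of its atoms are at distance less than $1/2$ from $\operatorname{conv}F$. Proposition 1 identifies $K_M$ as the region on which fresh exploration gives a worst-case guarantee of the form used in the analysis of MODE.
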